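\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}[2]{D\left(#1 \,\|\, #2\right)}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{On the Margin Bounds of Gibbs Algorithms and Bayes Point Machines: A Square-Root Law and its Tightness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The worst-case error of the Gibbs algorithm with a Gaussian prior is determined, up to universal constants, for linearly separable data. With $n$ data points, $k$ labels, dimension $d$ and margin $\gamma$, it is of order
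$n^{-1}\min\{n,\, d,\, \sqrt{d}/\gamma,\, \gamma^{-2}\sqrt{\log(e+kn\gamma^2)}\}$.
The same holds for the Bayes point machine and for the Bayes vote. Hence, these algorithms do not satisfy the margin bound of the support vector machine, but they lose only the square root of the factor that appears in PAC-Bayesian bounds. The upper bound follows from an inequality, free of statistical assumptions, between the Gibbs measure of a dataset and those of its constituent datasets. The lower bound is attained by aggregating two data sources.
\end{abstract}

\section{Introduction}

The Gibbs algorithm (GA) for linear classification draws a model from a Gaussian prior conditioned on making no training error \cite{OH91,HKS94}. Two deterministic rules are built from the same posterior. The Bayes vote outputs the most probable label, and the Bayes point machine (BPM) classifies with the posterior mean \cite{Watkin93,HGC01}. With a kernel, these rules amount to noiseless Gaussian process classification, which is also used to model wide neural networks \cite{VCL19}.

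The BPM was proposed as an improvement on the support vector machine (SVM) \cite{HGC01}. Nonetheless, its known guarantees are weaker. If unit-norm patterns are separable with margin $\gamma$, the SVM trained on $n$ data points has error $O(1/(\gamma^2 n))$, both in expectation \cite{Vapnik98} and with high probability \cite{HK21}. The mistake bound of the perceptron yields the same order in expectation for any number $k$ of labels \cite{Collins02}.

The classical analyses of the GA assume that the target is drawn from the prior \cite{OH91,HKS94}. For an arbitrary target, the standard tool is the PAC-Bayesian bound \cite{McAllester99}. Its leading term is $\KL{P}{Q}/n$, where $Q$ is the prior and $P$ the posterior. In dimension $d$, this relative entropy is bounded in \cite{HG02} by a term of order $\min\{n,d\}\log(2/\gamma)$. Translating the prior, as in \cite{LST02}, leads to a dimension-free error bound of order $\log(kn)/(\gamma^2 n)$, which is the best such bound known to the author. Guarantees pass from the GA to the BPM through a centroid inequality \cite{GNT04}. Without a margin, there are multiclass problems in which some consistent linear rules lose a factor $\log k$ \cite{DS14}.

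These works leave the following questions open. Do the GA and the BPM satisfy the margin bound of the SVM? If not, is the PAC-Bayesian bound tight? How does the answer depend on the dimension and on the number of labels?

This paper answers the three questions. The worst-case expected error of each of the three algorithms is shown to be of order $\Psi/n$, where
\begin{equation}\label{EqPsi}
\Psi \triangleq \min\left\{ n,\; d,\; \frac{\sqrt d}{\gamma},\; \frac{\sqrt{\log(e+kn\gamma^2)}}{\gamma^2}\right\}.
\end{equation}
The last two terms and the matching lower bound are the main contribution. They show that the first two questions both have negative answers. The underlying fact is that $\KL{P}{Q}$ can be replaced, up to a constant, by $\gamma^{-1}\sqrt{\KL{P}{Q}}$ in the PAC-Bayesian bound. For structured prediction, in which $k$ is exponential in the length of the output, the dependence on that length drops from linear to a square root.

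One step uses an identity from the work of Perlaza, Esnaola, Bisson and Poor \cite{PEBP23}. There, an exact expression for the sensitivity of the empirical risk is used to compare GAs trained on a dataset and on its constituents, with no assumption on how the data were generated. Here, that expression is applied to translations of the prior to recover a classical Gaussian shift inequality, and a similar comparison is carried out over all constituents at once. Other borrowed ideas are the following. Measuring a boundary by a translation appears in the study of geometric influences \cite{KMS12}. A similar square root of a logarithm appears in Nazarov's bound on the Gaussian perimeter of polytopes; see \cite{KOS08}. The passage from constituent datasets to tail bounds is a measure-valued analogue of the argument for stable compression schemes \cite{BHMZ20}.

\section{Problem Formulation}

The set of models is $\reals^d$, and the set of labels is $\{1,\ldots,k\}$, with $k\geq 2$. A pattern is a tuple $x=(x^{(1)},\ldots,x^{(k)})$ of vectors in $\reals^d$. The model $\theta$ assigns to $x$ the label
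\begin{equation}
f(\theta,x)=\arg\max_{y}\ \ip{\theta}{x^{(y)}}.
\end{equation}
All ties are resolved in favor of the smallest label. For $k=2$, this is a homogeneous halfspace applied to $x^{(2)}-x^{(1)}$.

Every data point $(x,y)$ is assumed to satisfy $x^{(y)}\neq x^{(y')}$ for all $y'\neq y$. Its \emph{normals} are the unit vectors
\begin{equation}
a=\frac{x^{(y)}-x^{(y')}}{\|x^{(y)}-x^{(y')}\|},\qquad y'\neq y.
\end{equation}
Given a dataset $z=((x_1,y_1),\ldots,(x_n,y_n))$, let
\begin{equation}\label{EqCone}
\set{C}_i\triangleq\{\theta: \ip{a}{\theta}>0 \text{ for all normals $a$ of } (x_i,y_i)\}.
\end{equation}
All models in the convex cone $\set{C}_i$ classify the $i$-th data point correctly, and almost all other models misclassify it.

\begin{definition}[Margin]
A dataset has margin $\gamma>0$ if there is a unit vector $w$ such that $\ip{w}{a}\geq\gamma$ for all its normals $a$. A dataset with some margin is called separable, and its largest margin is denoted by $\gamma_z$. A probability measure $\mu$ on data points has margin $\gamma$ if a single $w$ satisfies this condition $\mu$-almost surely.
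\end{definition}

\subsection{Notation}

Logarithms are natural, $[n]\triangleq\{1,\ldots,n\}$, and $\KL{\cdot}{\cdot}$ is the relative entropy. The prior $Q$ is the standard Gaussian measure on $\reals^d$. A measure $G$ conditioned on a set $\set{B}$ is written $G_{\set{B}}$, and the mean of $Q_{\set{B}}$ is written $\bar\theta_{\set{B}}$. The open $t$-neighborhood of a set $\set{E}$ is $\set{E}^t$. The volume of the unit ball is $v_d$.

The standard normal density and distribution function are $\phi$ and $\Phi$. The hazard rate $h(s)\triangleq\phi(s)/\Phi(-s)$ is increasing, with $h(s)\geq s$ and $h(0)=\sqrt{2/\pi}$. Moreover,
\begin{equation}\label{EqHazard}
h(s)\geq h(|s|)\,\Phi(s)\geq\sqrt{2/\pi}\,\Phi(s).
\end{equation}
For $s<0$, the first inequality holds because $h(s)\geq\phi(s)=h(-s)\Phi(s)$. For $s\geq0$, it is trivial.

\subsection{Classical Inequalities}

Besides Helly's theorem, the following published results are used.

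\begin{lemma}\label{LemTools}
Let $\set{B}\subseteq\reals^d$ be nonempty, open and convex.
\begin{enumerate}
\item[(a)] (Isoperimetry \cite{BL96,Bobkov03}.) For all Borel sets $\set{E}$ and $t>0$,
$Q_{\set{B}}(\set{E}^t)\geq\Phi\left(\Phi^{-1}(Q_{\set{B}}(\set{E}))+t\right)$.
\item[(b)] (\v{S}id\'ak \cite{Sidak67}.) For unit vectors $a_1,\ldots,a_N$ and $\tau>0$,
$Q(\max_j|\ip{a_j}{\theta}|<\tau)\geq(1-2\Phi(-\tau))^N$.
\item[(c)] (Gr\"unbaum; see \cite{LV07}.) Every closed halfspace containing $\bar\theta_{\set{B}}$ has $Q_{\set{B}}$-measure at least $1/e$.
\item[(d)] If $\set{B}$ is bounded and $\set{D}$ is the polar of $\set{B}-\set{B}$, then
\begin{equation}\label{EqVolProd}
8^{-d}v_d^2\leq\vol(\set{B})\vol(\set{D})\leq 2^{-d}v_d^2 .
\end{equation}
\end{enumerate}
\end{lemma}

Part (d) combines two pairs of inequalities. The ratio $\vol(\set{B}-\set{B})/\vol(\set{B})$ lies in $[2^d,4^d]$, by the Brunn--Minkowski and Rogers--Shephard inequalities \cite{Schneider14}. The product $\vol(\set{B}-\set{B})\vol(\set{D})$ lies in $[2^{-d}v_d^2,v_d^2]$, by the inequalities of Kuperberg \cite{Kuperberg08} and Blaschke--Santal\'o \cite{Schneider14}.

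\subsection{The Three Algorithms}

Each set $\set{T}\subseteq[n]$ defines a \emph{constituent dataset} of $z$. Its version space and, if this is nonempty, its Gibbs measure are
\begin{equation}
\set{V}_{\set{T}}\triangleq\bigcap_{i\in\set{T}}\set{C}_i
\quad\text{and}\quad
P_{\set{T}}\triangleq Q_{\set{V}_{\set{T}}},
\end{equation}
with $\set{V}_\emptyset=\reals^d$. For the whole dataset, they are denoted by $\set{V}$ and $P_z$. Thus, $\KL{P_z}{Q}=-\log Q(\set{V})$. The measure $P_z$ is the limit of the Gibbs measure in \cite{PEBP23}, for the zero-one loss, as the regularization factor tends to zero.

The GA predicts with a model drawn from $P_z$. The BPM predicts with $\bar\theta_{\set{V}}$. The Bayes vote outputs the label $y$ that maximizes $P_z(f(\theta,x)=y)$. The \emph{error} of an algorithm is the probability, given $z$, that it misclassifies a new data point drawn from $\mu$. The error of a model $\theta$ is denoted by $\mathsf{L}_\mu(\theta)$, so that the error of the GA is $\mathsf{R}_\mu(P_z)\triangleq\int\mathsf{L}_\mu\,\mathrm{d}P_z$.

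\begin{lemma}\label{LemCompare}
Let $z$ be separable. The errors of the BPM and of the Bayes vote are at most $e\,\mathsf{R}_\mu(P_z)$. Conversely, consider a data point whose wrong labels all share one vector. If the GA misclassifies it with probability larger than $1-1/e$, then the other two algorithms misclassify it.
\end{lemma}
\begin{IEEEproof}
The first part follows the argument in \cite{GNT04}. If the BPM errs on a data point, then $\ip{a}{\bar\theta_{\set{V}}}\leq0$ for one of its normals. By Lemma~\ref{LemTools}(c), the GA errs on it with probability at least $1/e$. If the vote errs, the GA errs with probability at least $1/2$.

In the second part, there is a single normal $a$, and $P_z(\ip{a}{\theta}\geq0)<1/e$. Lemma~\ref{LemTools}(c) gives $\ip{a}{\bar\theta_{\set{V}}}<0$. Moreover, the smallest wrong label receives more than half of the vote.
\end{IEEEproof}

\section{Sensitivity to Translations}

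This section uses the following identity.

\begin{lemma}[Theorem 1 in \cite{PEBP23}]\label{LemSens}
Let $\lambda>0$, and let $G$ be a probability measure with $\mathrm{d}G/\mathrm{d}Q$ proportional to $\exp(-\mathsf{L}/\lambda)$, for a real-valued function $\mathsf{L}$. Let $P$ be a probability measure with $\KL{P}{Q}<\infty$. If $\mathsf{L}$ is integrable under $P$ and $G$, then
\begin{multline}\label{EqSens}
\int\mathsf{L}\,\mathrm{d}P-\int\mathsf{L}\,\mathrm{d}G\\
=\lambda\big(\KL{G}{Q}+\KL{P}{G}-\KL{P}{Q}\big).
\end{multline}
\end{lemma}

In \cite{PEBP23}, the function $\mathsf{L}$ is a nonnegative empirical risk. Its sign plays no role, since both sides of \eqref{EqSens} equal $\lambda\int\log(\mathrm{d}G/\mathrm{d}Q)\,\mathrm{d}(G-P)$. A linear risk yields the following form of the classical Gaussian shift inequality.

\begin{lemma}\label{LemShift}
For all Borel sets $\set{B}$ with $Q(\set{B})>0$ and all $u\in\reals^d$,
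\begin{equation}\label{EqShift}
\log\frac{Q(\set{B})}{Q(\set{B}+u)}\leq\ip{u}{\bar\theta_{\set{B}}}+\frac{\|u\|^2}{2}.
\end{equation}
In particular, $\|\bar\theta_{\set{B}}\|^2\leq2\KL{Q_{\set{B}}}{Q}$.
\end{lemma}
\begin{IEEEproof}
Let $\mathsf{L}(\theta)=\ip{u}{\theta}$, $\lambda=1$ and $P=Q_{\set{B}}$. Then $G$ is the prior translated by $-u$, and $\KL{G}{Q}=\|u\|^2/2$. The equality in \eqref{EqSens} becomes
\begin{equation*}
\KL{P}{G}=-\log Q(\set{B})+\ip{u}{\bar\theta_{\set{B}}}+\|u\|^2/2 .
\end{equation*}
On the other hand,
\begin{equation*}
\KL{P}{G}=\KL{P}{G_{\set{B}}}-\log G(\set{B})\geq-\log Q(\set{B}+u).
\end{equation*}
This proves \eqref{EqShift}. The last claim follows by choosing $u=-\bar\theta_{\set{B}}$ and using $Q(\set{B}+u)\leq1$.
\end{IEEEproof}

The next lemma bounds the relative entropy in terms of the margin, in the spirit of \cite{LST02}.

\begin{lemma}\label{LemVolume}
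If $z$ has margin $\gamma$ and at most $N$ distinct normals, then
\begin{equation}
\KL{P_z}{Q}\leq\gamma^{-2}\left(1+\log(1+N\gamma^2)\right).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\tau=\sqrt{2\log(1+N\gamma^2)}$. Let $\set{S}$ be the set of models such that $|\ip{a}{\theta}|<\tau$ for all normals $a$ of $z$. Since $2\Phi(-\tau)\leq e^{-\tau^2/2}$, Lemma~\ref{LemTools}(b) gives
\begin{equation}\label{EqSlab}
-\log Q(\set{S})\leq N\log\left(1+\frac{1}{N\gamma^2}\right)\leq\gamma^{-2}.
\end{equation}
The set $\set{S}+(\tau/\gamma)w$ is contained in $\set{V}$, and $\bar\theta_{\set{S}}=0$ by symmetry. From \eqref{EqShift}, $-\log Q(\set{V})\leq\gamma^{-2}(1+\tau^2/2)$.
\end{IEEEproof}

\section{Test Errors of Gibbs Algorithms}

\subsection{Validation on Constituent Datasets}

Consider the GA trained on all data points but the $i$-th. Its test error on the remaining data point is
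\begin{equation}\label{EqLOO}
\varepsilon_i\triangleq1-\frac{Q(\set{V})}{Q(\set{V}_{[n]\setminus\{i\}})}
=1-e^{-\KL{P_z}{P_{[n]\setminus\{i\}}}}.
\end{equation}
As in \cite{PEBP23}, a test error is thus expressed by a relative entropy between two Gibbs measures. The following theorem bounds the sum of these errors for every separable dataset.

\begin{theorem}\label{ThmLOO}
If $z$ has margin $\gamma$, then
\begin{equation}
\sum_{i=1}^n\varepsilon_i\leq\frac1\gamma\sqrt{\pi\min\left\{\KL{P_z}{Q},\,d/2\right\}} .
\end{equation}
\end{theorem}
\begin{IEEEproof}
The proof estimates from both sides the mass of a thin layer along the boundary of $\set{V}$. The dataset is fixed throughout, and the width $t>0$ of the layer tends to zero.

Call a normal of the $i$-th data point \emph{private} if it is not a normal of the $j$-th data point for any $j\neq i$. Let $\set{E}_i$ be the union of the halfspaces $\{\ip{a}{\theta}\leq0\}$ over these private normals. Then $\set{V}=\set{V}_{[n]\setminus\{i\}}\setminus\set{E}_i$, and thus $P_{[n]\setminus\{i\}}(\set{E}_i)=\varepsilon_i<1$.

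Let $\set{I}=\{i:\varepsilon_i>0\}$ and $s_i=\Phi^{-1}(\varepsilon_i)$. For $i\in\set{I}$, Lemma~\ref{LemTools}(a) applied to the constituent Gibbs measure gives
\begin{align}
P_z(\set{E}_i^t)&=\frac{P_{[n]\setminus\{i\}}(\set{E}_i^t)-\varepsilon_i}{1-\varepsilon_i}\nonumber\\
&\geq\frac{\Phi(s_i+t)-\Phi(s_i)}{\Phi(-s_i)}=t\,h(s_i)+o(t).\label{EqLayerLow}
\end{align}

Let $a$ and $a'$ be private normals of two different data points. Then $a'\neq a$ by definition, and $a'\neq-a$ by the margin condition. Hence, the pair $(\ip{a}{\theta},\ip{a'}{\theta})$ has a bounded density under $Q$, and it lies in $(0,t)^2$ with probability $O(t^2)$. It follows that $P_z(\set{E}_i^t\cap\set{E}_j^t)=O(t^2)$ for $i\neq j$.

Every model in $\set{V}+(t/\gamma)w$ satisfies $\ip{a}{\theta}>t$ for all normals $a$. This translate is therefore contained in $\set{V}$ and disjoint from all the sets $\set{E}_i^t$. Bonferroni's inequality yields
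\begin{align}
\sum_{i\in\set{I}}P_z(\set{E}_i^t)
&\leq1-\frac{Q(\set{V}+(t/\gamma)w)}{Q(\set{V})}+O(t^2)\nonumber\\
&\leq\frac t\gamma\|\bar\theta_{\set{V}}\|+O(t^2),\label{EqLayerUp}
\end{align}
where \eqref{EqLayerUp} follows from $1-s\leq-\log s$ and \eqref{EqShift}. Comparing \eqref{EqLayerLow} with \eqref{EqLayerUp} and letting $t\to0$ leads to
\begin{equation}\label{EqFlux}
\sum_{i\in\set{I}}h\left(\Phi^{-1}(\varepsilon_i)\right)\leq\frac{\|\bar\theta_{\set{V}}\|}{\gamma}.
\end{equation}

By \eqref{EqHazard}, the left-hand side is at least $\sqrt{2/\pi}\sum_i\varepsilon_i$. By Lemma~\ref{LemShift}, $\|\bar\theta_{\set{V}}\|^2\leq2\KL{P_z}{Q}$. Finally, conditioning $Q$ on a cone does not change the law of $\|\theta\|$, and thus $\|\bar\theta_{\set{V}}\|^2\leq\int\|\theta\|^2\mathrm{d}P_z=d$.
\end{IEEEproof}

\subsection{Averages over Constituent Datasets}

For a separable dataset $z$, let
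\begin{equation}\label{EqKappa}
\kappa(z)\triangleq\min\left\{4d,\ \frac1{\gamma_z}\sqrt{\pi\min\{\KL{P_z}{Q},d/2\}}\right\}.
\end{equation}
The following theorem shows that the Gibbs measure of $z$ is dominated by the average of the Gibbs measures of its constituents.

\begin{theorem}\label{ThmAverage}
For all separable datasets $z$ and all Borel sets $\set{B}$,
\begin{equation}
P_z(\set{B})\leq2^{\kappa(z)}\,2^{-n}\sum_{\set{T}\subseteq[n]}P_{\set{T}}(\set{B}\cap\set{V}).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $\E_q$ denote the expectation over a random set $\set{T}$ that contains each index independently with probability $q$. Let $\omega(q)=\E_q[1/Q(\set{V}_{\set{T}})]$. On $\set{V}$, the density of $P_{\set{T}}$ with respect to $Q$ is $1/Q(\set{V}_{\set{T}})$. Hence, it suffices to prove $\omega(1)\leq2^{\kappa}\omega(1/2)$ when $\kappa$ is either term of the outer minimum in \eqref{EqKappa}.

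Let $\kappa$ be the second term. Differentiating the polynomial $\omega$ (the Margulis--Russo formula) gives
\begin{equation*}
q\,\omega'(q)=\E_q\Bigg[\frac1{Q(\set{V}_{\set{T}})}\sum_{i\in\set{T}}\left(1-\frac{Q(\set{V}_{\set{T}})}{Q(\set{V}_{\set{T}\setminus\{i\}})}\right)\Bigg].
\end{equation*}
Every constituent dataset has margin $\gamma_z$ and satisfies $\KL{P_{\set{T}}}{Q}\leq\KL{P_z}{Q}$. By Theorem~\ref{ThmLOO}, the inner sum is at most $\kappa$. Thus $q\,\omega'(q)\leq\kappa\,\omega(q)$, and integration over $[1/2,1]$ proves the claim.

For the term $4d$, let $\set{B}_{\set{T}}$ be the intersection of $\set{V}_{\set{T}}$ with the open unit ball. By rotational invariance, $Q(\set{V}_{\set{T}})=\vol(\set{B}_{\set{T}})/v_d$. The polar of $\set{B}_{\set{T}}-\set{B}_{\set{T}}$ is
\begin{equation*}
\set{D}_{\set{T}}=\Big\{u:\sup_{\theta\in\set{B}_{\set{T}}}\ip{u}{\theta}-\inf_{\theta\in\set{B}_{\set{T}}}\ip{u}{\theta}\leq1\Big\}.
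\end{equation*}
Fix $u\in\set{D}_{[n]}$, and let $M$ be the supremum of $\ip{u}{\cdot}$ on $\set{B}_{[n]}$. The convex sets $\set{C}_1,\ldots,\set{C}_n$ and $\{\theta:\|\theta\|<1,\ip{u}{\theta}>M\}$ have no common point. By Helly's theorem, the same is true of a subfamily of at most $d+1$ sets. This subfamily includes the last set, because $\set{V}\neq\emptyset$. Hence, at most $d$ cones already enforce the supremum $M$.

The same argument applies to the infimum. Therefore, $u\in\set{D}_{\set{T}}$ whenever $\set{T}$ contains a certain set of at most $2d$ indices. By Fubini's theorem, $\E_{1/2}[\vol(\set{D}_{\set{T}})]\geq4^{-d}\vol(\set{D}_{[n]})$. Both sides of \eqref{EqVolProd} then give
\begin{align*}
\omega(1/2)&\geq\frac{2^d}{v_d}\E_{1/2}[\vol(\set{D}_{\set{T}})]\\
&\geq\frac{2^{-d}}{v_d}\vol(\set{D}_{[n]})\geq16^{-d}\,\omega(1),
\end{align*}
which completes the proof.
\end{IEEEproof}

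Statistical assumptions enter only at this point. From now on, $Z$ is a dataset of $n$ independent draws from $\mu$. The following bound depends only on the observed dataset.

\begin{theorem}\label{ThmRisk}
Let $\mu$ be arbitrary and $\delta\in(0,1)$. With probability at least $1-\delta$, either $Z$ is not separable or
\begin{equation}\label{EqRisk}
\mathsf{R}_\mu(P_Z)\leq\frac{3\kappa(Z)+4\log(2/\delta)}{n}.
\end{equation}
The same holds for the error of a single model drawn from $P_Z$. If, almost surely, $Z$ is separable and $\kappa(Z)\leq\bar\kappa$, then $\E[\mathsf{R}_\mu(P_Z)]\leq3(\bar\kappa+1)/n$.
\end{theorem}
\begin{IEEEproof}
All integrands involving $P_Z$ are set to zero when $Z$ is not separable. Let $s\in[0,1]$ and $\set{B}=\{\theta:\mathsf{L}_\mu(\theta)>s\}$. The measure $P_{\set{T}}$ is independent of the data points outside $\set{T}$. A fixed model in $\set{B}$ belongs to the cones of all those data points with probability at most $(1-s)^{n-|\set{T}|}$. Hence, by Theorem~\ref{ThmAverage},
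\begin{align*}
\E\left[2^{-\kappa(Z)}P_Z(\set{B})\right]&\leq2^{-n}\sum_{\set{T}\subseteq[n]}(1-s)^{n-|\set{T}|}\\
&=(1-s/2)^n\leq e^{-ns/2}.
\end{align*}
Integrating this tail bound yields
\begin{equation*}
\E\left[2^{-\kappa(Z)}\!\int e^{n\mathsf{L}_\mu/4}\,\mathrm{d}P_Z\right]\leq1+\int_0^\infty\frac n4e^{-ns/4}\,\mathrm{d}s=2 .
\end{equation*}
The three claims follow from the inequalities of Markov and Jensen, together with $4\log2<3$.
\end{IEEEproof}

\subsection{Aggregation of Two Sources}

The lower bound uses two sources that are consistent with the same target. The first source is frequent, and it forces a linear form $U$ of the model to be large. Under the prior, $U$ is negatively correlated with a second form $V$, which must not be too negative if the rare source is to be classified correctly. The following theorem quantifies how much data from the rare source can be outweighed in this way.

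\begin{theorem}\label{ThmLower}
Let $\gamma\in(0,1/4]$, let $b\geq5000^2$ be an integer, and let
\begin{equation*}
r=\left\lceil\frac4{\gamma^2}\right\rceil,\quad
m=\left\lfloor\frac{\sqrt b}{5000\gamma^2}\right\rfloor,\quad
g=\left\lceil\frac{2^b}{k-1}\right\rceil .
\end{equation*}
Assume that $d\geq2+rb+m$ and $n\geq\max\{m,8rg^2\}$. Then, there is a measure $\mu$ with margin $\gamma$ under which the GA, the BPM and the Bayes vote all have expected error at least $m/(5n)$.
\end{theorem}
\begin{IEEEproof}
\emph{Construction.} Split the first $2+rb+m$ coordinates of a model into two scalars $\theta_1,\theta_2$, blocks $\alpha_1,\ldots,\alpha_r\in\reals^b$, and scalars $\beta_1,\ldots,\beta_m$. Let
\begin{equation*}
U=2\gamma(\theta_1+\sqrt3\,\theta_2),\qquad V=2\gamma(\theta_1-\sqrt3\,\theta_2).
\end{equation*}
Consider the constraints
\begin{align}
U+\ip{\sigma}{\alpha_l}/\sqrt b&>0,&& l\in[r],\ \sigma\in\{\pm1\}^b,\label{EqSourceA}\\
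V+\beta_j&>0,&& j\in[m].\label{EqSourceB}
\end{align}
Each coefficient vector has norm $\sqrt{1+16\gamma^2}\leq\sqrt2$ and first coordinate $2\gamma$. Thus, the corresponding unit normals have margin $\gamma$ with respect to the first basis vector.

Any nonempty group of at most $k-1$ unit vectors is the set of normals of a data point. Indeed, take $y=1$ and $x^{(1)}=0$, and let the other vectors be the negatives of those in the group, with repetitions if necessary. For each block $l$, split the $2^b$ constraints in \eqref{EqSourceA} into $g$ such groups. The resulting $rg$ data points form the first source. The second source has one data point for each constraint in \eqref{EqSourceB}. The measure $\mu$ gives mass $1/(2n)$ to each point of the second source. The remaining mass, which is at least $1/2$, is spread uniformly over the first source.

\emph{A likely event.} Call a block \emph{complete} if all its $g$ data points occur in $Z$. A block is incomplete with probability at most $ge^{-n/(2rg)}\leq ge^{-4g}\leq e^{-4}$. By Markov's inequality, at least $r/2$ blocks are complete, except with probability at most $2e^{-4}<0.04$.

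Fix $j\in[m]$. The $j$-th point of the second source is absent from $Z$ with probability $(1-1/(2n))^n\geq1/2$. Hence, with probability at least $0.46$, this point is absent and at least $r/2$ blocks are complete. Fix a dataset $z$ with both properties.

\emph{The form $U$ is large.} There are at most $N=r2^b+m$ normals, and $1+N\gamma^2\leq7\cdot2^b$. Since $1+\log(7\cdot2^b)\leq b$, Lemma~\ref{LemVolume} gives $Q(\set{V})\geq e^{-b/\gamma^2}$.

If a model in $\set{V}$ has $U\leq\sqrt b/6$, then \eqref{EqSourceA} implies $\|\alpha_l\|_1<b/6$ for every complete block. Bounding the Gaussian density by its maximum shows that
\begin{equation*}
Q\left(\|\alpha_l\|_1<\frac b6\right)\leq\frac{(b/3)^b}{(2\pi)^{b/2}\,b!}\leq\left(\frac{e}{3\sqrt{2\pi}}\right)^b\leq e^{-b}.
\end{equation*}
The blocks are independent under $Q$. Therefore,
\begin{equation}\label{EqULarge}
P_z\left(U\leq\sqrt b/6\right)\leq e^{b/\gamma^2-br/2}\leq e^{-b/\gamma^2}\leq e^{-10}.
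\end{equation}

\emph{The form $V$ is negative.} Under $Q$ and given $U$, the form $V$ is Gaussian with mean $-\nu$ and variance $\eta^2$, where $\nu=U/2$ and $\eta=\sqrt{12}\,\gamma$. Under $P_z$ and given $U$, this law is reweighted by $\Phi(V)^{m'}$, where $m'\leq m$ is the number of distinct points of the second source in $z$. The weight is at most one. On $\{V>-3\}$, it is at least $\Phi(-3)^m\geq e^{-7m}$. Hence,
\begin{align}
P_z(V>-2\mid U)&\leq e^{7m}\,\frac{\Phi(-(\nu-2)/\eta)}{\Phi(-(\nu-3)/\eta)}\nonumber\\
&\leq\exp\left(7m-\frac{\nu-3}{\eta^2}\right).\label{EqVNeg}
\end{align}
The last step uses, for $t\geq0$, the inequality
\begin{equation*}
\Phi(-s-t)=\int_s^\infty\phi(u)e^{-ut-t^2/2}\,\mathrm{d}u\leq e^{-st}\Phi(-s).
\end{equation*}
If $U>\sqrt b/6$, then $\nu-3\geq\sqrt b/24$, and thus
$(\nu-3)/\eta^2\geq\sqrt b/(288\gamma^2)\geq17m$.
Since $m\geq1$, the bounds \eqref{EqULarge} and \eqref{EqVNeg} give $P_z(V\leq-2)\geq1-2e^{-10}$.

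\emph{The error.} No data point of $z$ involves $\beta_j$. Under $P_z$, this coordinate is therefore standard normal and independent of $V$. It follows that
\begin{equation*}
P_z(V+\beta_j<0)\geq\Phi(2)\left(1-2e^{-10}\right)>0.9 .
\end{equation*}
The GA misclassifies the $j$-th point of the second source with probability larger than $0.9$. By Lemma~\ref{LemCompare}, the other two algorithms misclassify it as well. Summing over $j$, each expected error is at least $0.46\cdot0.9\cdot m/(2n)\geq m/(5n)$.
\end{IEEEproof}

\subsection{The Worst-Case Error}

The following theorem combines the upper and lower bounds. The constants have not been optimized.

\begin{theorem}\label{ThmMain}
Let $n,d,k\geq2$ and $\gamma\in(0,1/4]$, and let $\Psi$ be as in \eqref{EqPsi}. Let $\mathsf{err}_\mu(Z)$ be the error of the GA, of the BPM, or of the Bayes vote. Then,
\begin{equation}
10^{-6}\,\frac\Psi n\leq\sup_\mu\ \E[\mathsf{err}_\mu(Z)]\leq37\,\frac\Psi n,
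\end{equation}
where the supremum is over all measures with margin $\gamma$. Moreover, for each such measure and each $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}
\mathsf{err}_\mu(Z)\leq\frac{33\Psi+11\log(2/\delta)}{n}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
The upper bounds are trivial if $\Psi=n$. Otherwise, Lemma~\ref{LemVolume} with $N=kn$ gives $\KL{P_Z}{Q}\leq2\gamma^{-2}\log(e+kn\gamma^2)$. Thus $\kappa(Z)\leq4\Psi$ almost surely. Both upper bounds follow from Theorem~\ref{ThmRisk}, Lemma~\ref{LemCompare} and $\Psi\geq2$.

For the lower bound, let $H=\gamma^2\Psi$. Assume first that $H>2\cdot10^4$, and let $b=\lfloor H^2/8\rfloor$. Then $b\geq H^2/16\geq5000^2$. The other conditions of Theorem~\ref{ThmLower} are verified as follows.
\begin{itemize}
\item Since $r\leq5/\gamma^2$ and $H\leq\gamma\sqrt d$, it holds that $2+rb+m\leq8b/\gamma^2\leq H^2/\gamma^2\leq d$.
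\item It holds that $m\leq H/\gamma^2=\Psi\leq n$.
\item For $n\geq8rg^2$, it suffices that $n\gamma^2\geq40g^2$. If $g=1$, this follows from $n\gamma^2\geq H$. If $g>1$, then $k\leq2^b$, and
\begin{equation*}
e^{8b}\leq e^{H^2}\leq e+kn\gamma^2\leq2^{b+1}n\gamma^2 .
\end{equation*}
Hence, $n\gamma^2\geq40\cdot4^b\geq40g^2$.
\end{itemize}
Moreover, $m\geq\sqrt b/(10^4\gamma^2)\geq\Psi/(4\cdot10^4)$. Theorem~\ref{ThmLower} then gives the claim.

If $H\leq2\cdot10^4$, the classical construction of \cite{EHKV89} suffices. Let $s=\min\{n,d,\lfloor\gamma^{-2}\rfloor\}$, so that $s\geq2$ and $s\geq\Psi/(4\cdot10^4)$. For $j\in[s]$, consider the pattern in which $x^{(y)}$ is $y$ times the $j$-th basis vector. Give mass $1/n$ to each of the first $s-1$ patterns, and the remaining mass to the last. Label them by a unit vector $w$ whose first $s$ coordinates are independent and uniform on $\{\pm1/\sqrt s\}$. Every such measure has margin $1/\sqrt s\geq\gamma$.

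Each of the first $s-1$ patterns is absent from $Z$ with probability $(1-1/n)^n\geq1/4$. In that case, its label is uniform on $\{1,k\}$ given $Z$. On average over $w$, every algorithm therefore has expected error at least $(s-1)/(8n)\geq s/(16n)\geq10^{-6}\Psi/n$.
\end{IEEEproof}

For $k=2$ and unit-norm patterns, the SVM has expected error $O(1/(\gamma^2n))$. When $n,d\geq\gamma^{-2}$, Theorem~\ref{ThmMain} shows that the worst-case error of the three Bayesian algorithms exceeds this rate by a factor of order
$\min\{\gamma\sqrt d,\sqrt{\log(e+n\gamma^2)}\}$, which is unbounded.

\subsection{Special Cases and Variants}

By exchangeability, the expected error of the GA trained on $n$ data points equals the expectation of $\frac1{n+1}\sum_{i}\varepsilon_i$ over datasets of size $n+1$. The quantities $\varepsilon_i$ depend only on the finitely many normals of the dataset. Hence, Theorem~\ref{ThmLOO} and Lemma~\ref{LemVolume} also apply to Gaussian process priors, by restriction to the span of the normals.

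The following corollary uses this observation for data that need not be separable. The labels are $\pm1$, the prior is a centered Gaussian process $F$, and the likelihood is the probit likelihood $\Phi(yF(x))$.

\begin{corollary}
Assume that the covariance kernel is bounded by one, and let $\set{H}$ be its reproducing kernel Hilbert space. Let $\mu$ be arbitrary, let $(X,Y)\sim\mu$, and for $u\in\set{H}$ let
\begin{equation*}
\zeta=\frac{2\|u\|_{\set{H}}^2}{n+1}+2\,\E\left[(1-Yu(X))_+^2\right].
\end{equation*}
After $n$ data points, the expected predictive probability of the wrong label is at most $\zeta\sqrt{\pi(1+\log(1+1/\zeta))}$.
\end{corollary}
\begin{IEEEproof}
Consider $n+1$ data points, and let $\varphi$ be the feature map. The likelihood of the $i$-th point is the probability that $y_iF(x_i)+W_i>0$, with independent standard normal variables $W_i$. This is a constraint as in \eqref{EqCone}. Its coefficient vector is $y_i\varphi(x_i)$ followed by the $i$-th basis vector of $\reals^{n+1}$, and it has norm at most $\sqrt2$. The predictive probability of the wrong label, given the other points, is $\varepsilon_i$.

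Let $\xi_i=(1-y_iu(x_i))_+$. The vector $(u,\xi)$ has inner product at least one with each coefficient vector. Hence, the dataset has margin $\gamma$, where
\begin{equation*}
\gamma^{-2}=2\left(\|u\|_{\set{H}}^2+\|\xi\|^2\right)\triangleq(n+1)\hat\zeta .
\end{equation*}
Theorem~\ref{ThmLOO} and Lemma~\ref{LemVolume} give
\begin{equation*}
\frac1{n+1}\sum_{i}\varepsilon_i\leq\sqrt{\pi\hat\zeta\left(\hat\zeta+\hat\zeta\log(1+1/\hat\zeta)\right)} .
\end{equation*}
The right-hand side is a geometric mean of nonnegative concave functions of $\hat\zeta$, and is thus concave. Since $\E[\hat\zeta]=\zeta$, Jensen's inequality completes the proof.
\end{IEEEproof}

Finally, the loss with respect to the SVM can be removed without knowing $\gamma$. Given $\rho>0$, let the \emph{offset GA} be defined by replacing $\ip{a}{\theta}>0$ with $\ip{a}{\theta}>\rho$ in \eqref{EqCone}.

\begin{corollary}
If $\rho^2\geq2+2\log(k(n+1))$ and $\mu$ has margin $\gamma$, then the offset GA has expected error at most $4/(\gamma^2(n+1))$.
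\end{corollary}
\begin{IEEEproof}
Consider $n+1$ data points, and define $\set{V}$ and $\varepsilon_i$ as in \eqref{EqLOO} with the offset constraints. The proof of \eqref{EqFlux} remains valid when the thresholds $0$ and $t$ are replaced by $\rho$ and $\rho+t$.

Let $\varepsilon_i'$ be the probability that the offset GA trained without the $i$-th point misclassifies it. If $\varepsilon_i'>0$, let $s=\Phi^{-1}(\varepsilon_i')$. Every model at distance less than $\rho$ from a misclassifying model violates an offset constraint of that point. Hence, Lemma~\ref{LemTools}(a) gives $\Phi^{-1}(\varepsilon_i)\geq s+\rho$.

If $s\geq-\rho/2$, then $h(s+\rho)\geq\rho/2$. Otherwise, \eqref{EqHazard} gives $h(s+\rho)\geq h(s)\geq|s|\Phi(s)$. In both cases $h(s+\rho)\geq\rho\,\varepsilon_i'/2$. Thus, by \eqref{EqFlux},
\begin{equation*}
\sum_i\varepsilon_i'\leq\frac{2\|\bar\theta_{\set{V}}\|}{\rho\gamma}.
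\end{equation*}

Let $\set{S}$ and $\tau$ be as in the proof of Lemma~\ref{LemVolume}, with $N=(k-1)(n+1)$. Then $\tau^2+2\leq\rho^2$ and $\set{S}+((\tau+\rho)/\gamma)w\subseteq\set{V}$. From \eqref{EqSlab} and Lemma~\ref{LemShift},
\begin{equation*}
\gamma\|\bar\theta_{\set{V}}\|\leq\sqrt{(\tau+\rho)^2+2}\leq\rho+\sqrt{\tau^2+2}\leq2\rho .
\end{equation*}
Hence $\sum_i\varepsilon_i'\leq4/\gamma^2$, and the claim follows by exchangeability.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{OH91} M. Opper and D. Haussler, ``Generalization performance of Bayes optimal classification algorithm for learning a perceptron,'' \emph{Phys. Rev. Lett.}, vol.~66, 1991.

\bibitem{HKS94} D. Haussler, M. Kearns, and R.~E. Schapire, ``Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension,'' \emph{Machine Learning}, vol.~14, pp.~83--113, 1994.

\bibitem{Watkin93} T.~L.~H. Watkin, ``Optimal learning with a neural network,'' \emph{Europhys. Lett.}, vol.~21, 1993.

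\bibitem{HGC01} R. Herbrich, T. Graepel, and C. Campbell, ``Bayes point machines,'' \emph{J. Mach. Learn. Res.}, vol.~1, 2001.

\bibitem{VCL19} G. Valle-P\'erez, C.~Q. Camargo, and A.~A. Louis, ``Deep learning generalizes because the parameter-function map is biased towards simple functions,'' in \emph{Proc. ICLR}, 2019.

\bibitem{Vapnik98} V. Vapnik, \emph{Statistical Learning Theory}. Wiley, 1998.

\bibitem{HK21} S. Hanneke and A. Kontorovich, ``Stable sample compression schemes: New applications and an optimal SVM margin bound,'' in \emph{Proc. ALT}, 2021, pp.~697--721.

\bibitem{Collins02} M. Collins, ``Discriminative training methods for hidden Markov models: Theory and experiments with perceptron algorithms,'' in \emph{Proc. EMNLP}, 2002.

\bibitem{McAllester99} D.~A. McAllester, ``Some PAC-Bayesian theorems,'' \emph{Machine Learning}, vol.~37, 1999.

\bibitem{HG02} R. Herbrich and T. Graepel, ``A PAC-Bayesian margin bound for linear classifiers,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.

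\bibitem{LST02} J. Langford and J. Shawe-Taylor, ``PAC-Bayes \& margins,'' in \emph{Proc. NeurIPS}, 2002.

\bibitem{GNT04} R. Gilad-Bachrach, A. Navot, and N. Tishby, ``Bayes and Tukey meet at the center point,'' in \emph{Proc. COLT}, 2004.

\bibitem{DS14} A. Daniely and S. Shalev-Shwartz, ``Optimal learners for multiclass problems,'' in \emph{Proc. COLT}, 2014.

\bibitem{PEBP23} S.~M. Perlaza, I. Esnaola, G. Bisson, and H.~V. Poor, ``On the validation of Gibbs algorithms: Training datasets, test datasets and their aggregation,'' in \emph{Proc. IEEE ISIT}, 2023.

\bibitem{KMS12} N. Keller, E. Mossel, and A. Sen, ``Geometric influences,'' \emph{Ann. Probab.}, vol.~40, 2012.

\bibitem{KOS08} A.~R. Klivans, R. O'Donnell, and R.~A. Servedio, ``Learning geometric concepts via Gaussian surface area,'' in \emph{Proc. IEEE FOCS}, 2008.

\bibitem{BHMZ20} O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy, ``Proper learning, Helly number, and an optimal SVM bound,'' in \emph{Proc. COLT}, 2020, pp.~582--609.

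\bibitem{BL96} D. Bakry and M. Ledoux, ``L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator,'' \emph{Invent. Math.}, vol.~123, 1996.

\bibitem{Bobkov03} S.~G. Bobkov, ``Localization proof of the Bakry--Ledoux isoperimetric inequality and some applications,'' \emph{Theory Probab. Appl.}, vol.~47, 2003.

\bibitem{Sidak67} Z. \v{S}id\'ak, ``Rectangular confidence regions for the means of multivariate normal distributions,'' \emph{J. Amer. Statist. Assoc.}, vol.~62, 1967.

\bibitem{LV07} L. Lov\'asz and S. Vempala, ``The geometry of logconcave functions and sampling algorithms,'' \emph{Random Structures Algorithms}, vol.~30, 2007.

\bibitem{Schneider14} R. Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd~ed. Cambridge University Press, 2014.

\bibitem{Kuperberg08} G. Kuperberg, ``From the Mahler conjecture to Gauss linking integrals,'' \emph{Geom. Funct. Anal.}, vol.~18, 2008.

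\bibitem{EHKV89} A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant, ``A general lower bound on the number of examples needed for learning,'' \emph{Inform. and Comput.}, vol.~82, 1989.

\end{thebibliography}

\end{document}
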